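\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}

\title{Typical Integrality Gaps in Calibration Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wy} proved that the gap between calibration distance $C$ and its
fractional relaxation $L$ has worst-case order $T^{1/3}$, using an input
built around Farey fractions. We show that ordinary inputs have gaps of the
same order. If both labels are spread over an interval inside $(0,1)$, then
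$C-L\geq cT^{1/3}$ unless $L$ equals the absolute total bias. For
independent samples from an arbitrary law we determine the gap to first
order:
\[
 \frac{C-L}{T^{1/3}}\ \Longrightarrow\
 \int_0^1\Bigl[\kappa(\sigma_0)(1-s)^{2/3}\rho_0^{1/3}
              +\kappa(\sigma_1)s^{2/3}\rho_1^{1/3}\Bigr]ds .
\]
Here $\rho_y$ is the density of the absolutely continuous part of the
forecasts with label $y$, $-\sigma_y$ is the slope of a possibly random
dual optimizer, and $\kappa$ is a universal function defined by a random
planar lattice. For a perfectly calibrated forecaster with uniform
forecasts, the limit is almost surely positive. We also show that the
constant in the worst-case upper bound cannot be reduced to $0.313$.
\end{abstract}

\section{Introduction}

Does the fractional relaxation of calibration distance lose accuracy on
ordinary data, or only on inputs designed to defeat it? Given $T$ binary
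outcomes $x_t$ and forecasts $p_t$, let $C$ be the least total change that
makes the forecasts calibrated. Let $L$ be the corresponding minimum when a
sample may be divided among several destinations. Both are at least $|B|$,
where $B=\sum_t(x_t-p_t)$ is the total bias. Let $\Delta_T$ be the supremum
of $C-L$ at length $T$.

\citet{wy} proved $\Delta_T\leq41T^{1/3}$ for all $T$, and
$\Delta_T\geq T^{1/3}/1000$ for $T\geq216$. Their lower-bound input places
each forecast beside a Farey fraction, with multiplicity equal to its
denominator, and has $L=o(1)$. They note that this is only an existence
statement. It leaves room for a smaller gap on random or evenly spread data.
There $L$ is typically much larger than $T^{1/3}$, and rounding might be
absorbed by transport that must take place anyway.

We rule out a general improvement of this kind and identify when it does
occur. Theorem~\ref{thm:spread} gives a gap of order $T^{1/3}$ on
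\emph{every} spread input with $L>|B|$. Evenly spaced forecasts on
$[1/4,3/4]$ with an even number of alternating labels are already an
example. Theorem~\ref{thm:limit} gives the limit in distribution of
$T^{-1/3}(C-L)$ for independent samples from any law, with no regularity
assumption. Theorem~\ref{thm:calibrated} decides, for each perfectly
calibrated law, whether this limit is positive with probability zero, with
probability one, or with a probability strictly in between.
Theorem~\ref{thm:constant} gives $\liminf\Delta_T/T^{1/3}>0.313$.

The lower bounds come from the shape of the dual optimizer. In the
nondegenerate case, outside a single interval, it strictly penalizes moving
one of the two labels in either direction. A deterministic repair has only
$O(T^{2/3})$ destinations, so it must move that label. On windows of width
about $T^{-2/3}$, the cheapest way to do so is a lattice problem, and the
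lattices equidistribute. For the matching upper bound we round the input
instead of the repair. We move the forecasts to the local optima and solve
the fractional problem again. The dual penalties then make the new solution
integral apart from a negligible remainder.

\subsection{Related Work}
\citet{bghn} introduced the two distances and studied the lower one by
linear programming duality. \citet{qz} described the sequence versions as
transport problems and proved $C\leq L+O(\sqrt T)$. The closest work is
that of \citet{wy}. From it we take denominator-sized packets, restoration
of the label totals, and compression of fractional repairs.
Appendix~\ref{app:rounding} proves the variants of their rounding steps
that we need. \citet{qiao} computes $C$ exactly and compares the empirical
and population calibration distances. That sampling error is a different
quantity from $C-L$ on one sample. So is the online error bounded by
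\citet{qz} and \citet{jg}.

Limits that integrate a power of the absolutely continuous density are
classical in Euclidean optimization \citep{bhh} and quantization
\citep{zador,bw}. Our windows with free ends follow the boundary functional
method described by \citet{yukich}. The present problem adds two
difficulties: the mass at a destination is constrained by its denominator,
and the gap is a difference of two much larger optima. The count
$O(T^{2/3})$ is the argument of \citet{jarnik} for lattice points on convex
curves. The passage from weak to strong convergence at extreme points is a
standard device \citep{visintin}.

\section{Model and Main Results}\label{sec:model}

Fix $x\in\{0,1\}^T$ and $p\in[0,1]^T$. For a label $y$, let
$A_y=\sum_{t:x_t=y}\delta_{p_t}$, with total mass $n_y$. Put $w_0(s)=1-s$
and $w_1(s)=s$. We write $|J|$ for Lebesgue measure and
$\ell_\sigma(a)=|a|-\sigma a$ for $\sigma\in[-1,1]$.

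\begin{definition}[Targets and packets]
A \emph{target} is a measure $\nu\geq0$ on $[0,1]$ with
$\int w_y\,d\nu=n_y$ for both labels. A \emph{plan} for $\nu$ consists of
couplings $\gamma_y$ of $A_y$ with $w_y\nu$. The \emph{flows} and cost of
$\nu$ are
\[
 a_y(s)=(A_y-w_y\nu)[0,s],\qquad
 \cost(\nu)=\sum_yW_1(A_y,w_y\nu)=\sum_y\int_0^1|a_y|\,ds .
\]
A \emph{packet} is a measure $N\delta_{k/N}$ with integers $N\geq1$ and
$0\leq k\leq N$. Then $L$ is the minimum cost of a target, and $C$ is the
minimum cost of a target that is a sum of packets.
\end{definition}

These agree with the usual definitions. A packet is a calibrated group, and
the order-preserving coupling of integer measures is optimal and splits no
sample. Finitely supported targets are dense among all targets. Note that
$\int_0^1(a_0+a_1)\,ds=B$.

Let $I=[\alpha,\beta]$ with $0<\alpha<\beta<1$, and let $K\geq1$. Call an
input \emph{$(I,K)$-spread} if its forecasts lie in $I$ and
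\[
 T|J|/K\leq A_y(J)\leq KT|J|
\]
for both labels and all intervals $J\subseteq I$ with $|J|\geq T^{-3/4}$.
For suitable $K$, this holds for evenly spaced forecasts whose labels have
bounded runs. By Chernoff's bound, it also holds with probability tending
to one for independent samples whose two label densities are supported on
$I$ and bounded above and away from zero there.

\begin{theorem}[Gap on every spread input]\label{thm:spread}
There are $c>0$ and $T_0$, depending only on $I$ and $K$, such that every
$(I,K)$-spread input of length $T\geq T_0$ satisfies $L=|B|$ or
$C-L\geq cT^{1/3}$.
\end{theorem}

The first alternative is necessary. If the mean label is at least $\beta$,
a single group gives $C=L=B$.

\begin{definition}[Potentials]
Let $\Phi$ be the compact convex set of pairs $\phi=(\phi_0,\phi_1)$ of
$1$-Lipschitz functions on $[0,1]$ such that $\phi_0(0)=\phi_1(1)=0$ and
$S:=-w_0\phi_0-w_1\phi_1\geq0$. Write
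\[
 \sigma_y=-\phi_y',\qquad f=\phi_1-\phi_0,\qquad
 V(\phi)=\sum_t\phi_{x_t}(p_t).
\]
The \emph{trivial pairs} $\phi^\pm_y(s)=\pm(y-s)$ have $V(\phi^\pm)=\pm B$.
\end{definition}

\begin{definition}[The lattice constant]
Let $\Lambda\subset\mathbb R^2$ be a lattice of covolume one. An
\emph{arrangement} of length $R>0$ is a nondecreasing function
$Q:[0,R]\to[0,R]$ with finitely many steps, each of positive length. Every
step other than the first and last, with value $q$ and length $m$, must
satisfy $(mq,m)\in\Lambda$. Put
\[
 F(R,\Lambda,\sigma)=\inf_Q\int_0^R\ell_\sigma(Q(\xi)-\xi)\,d\xi,
 \qquad
 \kappa(\sigma)=\sup_{R>0}\frac{\E F(R,\Lambda,\sigma)}R ,
\]
where $\Lambda$ has the Haar probability law.
\end{definition}

\begin{theorem}[Size of the constant]\label{thm:constant}
The function $\kappa$ is even and concave, and $\kappa(\pm1)=0$. With
$c_*=\frac38\bigl(\pi^2/(14\zeta(3))\bigr)^{1/3}>0.313$,
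\[
 c_*(1-\sigma^2)\leq\kappa(\sigma)\leq\kappa(0)
 \leq\liminf_{T\to\infty}\Delta_T/T^{1/3}\leq41 .
\]
\end{theorem}

Now let $P$ be any law of a single label--forecast pair $(x,p)$. Let
$\rho_y$ be the density of the absolutely continuous part of
$P(x=y,\,p\in\cdot)$, and put
\begin{equation}\label{eq:psi}
 E_y=\{s\in(0,1):\rho_y(s)>0\},\qquad
 \Psi(\phi)=\sum_y\int_{E_y}\kappa(\sigma_y)\,w_y^{2/3}\rho_y^{1/3}\,ds .
\end{equation}
Let $\Phi_P$ be the set of maximizers of $P\phi:=\E\phi_x(p)$ over $\Phi$.
Let $\G$ be the continuous centered Gaussian process on $\Phi$ with
covariance $\operatorname{Cov}(\phi_x(p),\psi_x(p))$. Call a pair
\emph{selected} if it maximizes $\G$ over $\Phi_P$.

\begin{theorem}[Limit law]\label{thm:limit}
Almost surely, $\Psi$ takes a single value $\Gamma_P$ on the selected
pairs. For $T$ independent samples from $P$, the variable $T^{-1/3}(C-L)$
converges in distribution to $\Gamma_P$.
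\end{theorem}

The variables are bounded by $41$, so their moments converge too. The limit
is a constant if the population optimizer is unique. It is zero if the law
of $p$ is singular with respect to Lebesgue measure.

\begin{theorem}[Calibrated forecasters]\label{thm:calibrated}
Suppose that $\E[x\mid p]=p$ and that the law $\mu$ of $p$ is not singular.
Then $\Pr(\Gamma_P>0)>0$. Moreover,
\[
 \Pr(\Gamma_P>0)=1\quad\Longleftrightarrow\quad
 \int_{(0,1)}\frac{d\mu(s)}{s(1-s)}=\infty .
\]
\end{theorem}

Theorems~\ref{thm:spread} and~\ref{thm:constant} are proved in
Sections~\ref{sec:spread} and~\ref{sec:local}.
Sections~\ref{sec:stability} and~\ref{sec:upper} complete the two halves of
Theorem~\ref{thm:limit}. Section~\ref{sec:positive} proves
Theorem~\ref{thm:calibrated}.

\section{The Shape of Optimal Potentials}\label{sec:dual}

Define the \emph{excess} of a move by
$e_y(p,q)=|q-p|-\int_p^q\sigma_y$. It is nonnegative, and it does not
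increase when $q$ is moved toward $p$. For any $\phi\in\Phi$ and any target
with an optimal plan, integration gives
\begin{equation}\label{eq:excess}
 \cost(\nu)-V(\phi)-\int S\,d\nu
 =\sum_y\int e_y\,d\gamma_y=\sum_y\int_0^1\ell_{\sigma_y}(a_y)\,ds .
\end{equation}
Thus $V(\phi)\leq L$. None of this uses the normalization
$\phi_0(0)=\phi_1(1)=0$. Call $\phi$ \emph{optimal} if $V(\phi)=L$. If both
$\phi$ and $\nu$ are optimal, then $S=0$ on $\supp\nu$, the excess vanishes
$\gamma_y$-almost everywhere, and $\sigma_y=\operatorname{sgn}a_y$ almost
everywhere on $\{a_y\neq0\}$. We also have, almost everywhere,
\begin{equation}\label{eq:slopes}
 f'=\sigma_0-\sigma_1,\qquad S'=w_0\sigma_0+w_1\sigma_1-f .
\end{equation}

Call $\phi\in\Phi$ \emph{normal} if there is a possibly empty interval
$H=(u,v)\subseteq(0,1)$, its \emph{hole}, such that
$S(s)=2(s-u)_+(v-s)_+$ and $(\sigma_0,\sigma_1)=(1,-1)$ on $H$. Uniform
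limits of normal pairs are normal.

\begin{lemma}[One hole suffices]\label{lem:normal}
Every input has an optimal normal pair.
\end{lemma}
\begin{proof}
If $L=|B|$, use a trivial pair. Assume $L>|B|$, so that both labels occur.
Kantorovich duality and the minimax theorem give a $1$-Lipschitz pair with
$V(\phi)-\int(w_0\phi_0+w_1\phi_1)\,d\nu\geq L$ for all targets. The
maximum of this integral is $T$ times the concave envelope of the integrand
at $n_1/T$. Let $c_0w_0+c_1w_1$ be a supporting line there, and subtract
$c_y$ from $\phi_y$. Now $S\geq0$ and $V(\phi)=L$. Among $1$-Lipschitz
pairs that dominate this one and have $S\geq0$, choose one maximizing
$\int(\phi_0+\phi_1)$. It still has value $L$.

If $f(0)\leq-1$, then $\phi_0(0)\leq0$ and the Lipschitz bounds give
$\phi\leq\phi^-$, hence $L\leq-B$. Therefore $f(0)>-1$, and similarly
$f(1)<1$. Together with $S\geq0$ and $-1-f\leq S'\leq1-f$, this gives
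$|f|\leq1$ at every zero of $S$.

Let $J$ be a component of $\{S>0\}$ in $[0,1]$. On every sufficiently short
closed subinterval of $J$, maximality makes $\phi_y$ the largest
$1$-Lipschitz function with the given values at those endpoints that lie in
$(0,1)$. Thus $\sigma_y$ is nondecreasing on $J$ with values $\pm1$. It is
identically $1$ if $0\in J$, and identically $-1$ if $1\in J$.

Suppose $\sigma_0=\sigma_1=1$ on a final segment of $J$. The right endpoint
$v$ is then a zero of $S$, and $S'=1-f(v)\geq0$ on the segment. This is
impossible. An initial segment with $\sigma_0=\sigma_1=-1$ is excluded in
the same way. Hence the two slopes are constant and opposite on $J$, and
$J=(u,v)$ with $S(u)=S(v)=0$. On $J$ we have $S''=-2f'$. Positivity of $S$
forces $(\sigma_0,\sigma_1)=(1,-1)$ and $S=2(s-u)(v-s)$.

On $J$, the derivative $S'$ equals $1-2s-f$ and changes sign strictly. The
function $1-2s-f$ is nonincreasing on all of $[0,1]$, so there is at most
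one component. Finally, $S(0)=S(1)=0$ is the required normalization.
\end{proof}

Outside the hole of a normal pair,
\begin{equation}\label{eq:contact}
 \phi_y=(y-s)f,\qquad f=w_0\sigma_0+w_1\sigma_1\quad\text{almost everywhere}.
\end{equation}
On this set, $s(1\mp f)=s\pm\phi_0$ is nonnegative and nondecreasing, while
$(1-s)(1\mp f)=1-s\mp\phi_1$ is nonincreasing. Consequently
\begin{equation}\label{eq:harnack}
 1\mp f(s)\geq\min\{s_0,1-s_0\}\,(1\mp f(s_0))\geq0
 \qquad\bigl(s,s_0\in(0,1)\setminus H\bigr).
\end{equation}

\section{A Lower Bound for Every Spread Input}\label{sec:spread}

Fix a spread input with $L>|B|$ and $T$ large. Let $\phi$ be an optimal
normal pair and $\nu$ an optimal target. Put $\tau=\min\{\alpha,1-\beta\}$
and $\lambda=\tau|I|/(4K^2)$. The first lemma keeps $\phi$ a fixed distance
from the trivial pairs, however small $L-|B|$ is.

\begin{lemma}[Separation from the trivial pairs]\label{lem:separation}
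On $I\setminus H$ we have $|f|\leq1-2\tau^2$.
\end{lemma}
\begin{proof}
We find $s_0\in I\setminus H$ with $1-f(s_0)\geq2\tau$. If
$\nu[0,\alpha)>0$, then $a_0<0$, and hence $\sigma_0=-1$, just to the left
of $\alpha$. That interval misses $H$, and \eqref{eq:contact} gives
$1-f\geq2w_0$ on it. Take $s_0=\alpha$.

Suppose instead that $\nu[0,\alpha)=0$. Since $L>B$, some $a_y(s_1)$ is
negative, and necessarily $s_1<\beta$. Let $s_0$ be the largest point of
$\supp\nu\cap[0,s_1]$. It lies in $I\setminus H$. The flow $a_y$ is
nondecreasing on $[s_0,s_1]$ and right-continuous, so it is negative just
to the right of $s_0$. There $\sigma_y=-1$, and \eqref{eq:slopes} gives
$S'\leq1-f-2w_y$. As $S(s_0)=0\leq S$, we obtain
$1-f(s_0)\geq2w_y(s_0)\geq2\tau$.

Now \eqref{eq:harnack} gives $f\leq1-2\tau^2$ on $I\setminus H$. The
reflection $(x,p)\mapsto(1-x,1-p)$ gives the other inequality.
\end{proof}

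\begin{lemma}[Room outside the hole]\label{lem:room}
We have $|I\setminus H|\geq\lambda$.
\end{lemma}
\begin{proof}
Otherwise $H$ contains $[\alpha+\lambda,\beta-\lambda]$. On $H$ the target
has no mass and $a_0\geq0\geq a_1$. Hence $M=\nu[0,\alpha+\lambda]$
satisfies
\[
 \tau M\leq A_0[\alpha,\alpha+\lambda]\leq KT\lambda,\qquad
 M\geq A_1[\alpha,\beta-\lambda]\geq T|I|/(2K).
\]
These bounds contradict the choice of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Put $\eps=\min\{\tau^2,\lambda/8\}$. Consider the points of $I\setminus H$
where both $|\sigma_y|$ exceed $1-\eps$. By \eqref{eq:contact} and
Lemma~\ref{lem:separation}, the slopes have opposite signs at almost all of
them. Where $\sigma_0>0$, the nondecreasing function $f+2s-1$ lies in
$(-\eps,\eps)$ and has derivative at least $2$. Such points have measure at
most $\eps$, and the other sign is symmetric. By Lemma~\ref{lem:room},
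$\min_y|\sigma_y|\leq1-\eps$ on a subset of $I$ of measure at least
$3\lambda/4$.

Let $a_y^*$ be the flows of a sum of packets attaining $C$. At most
$T^{2/3}+1$ fractions have denominator at most $T^{1/3}$, and at most
$T^{2/3}$ packets have larger size. The atoms therefore cut $I$ into at
most $4T^{2/3}$ open intervals. Put $h=\lambda T^{1/3}/(64K)$. Within each
of them, $\{|a_y^*|\leq h\}$ is an interval with at most $2h$ samples of
label $y$ in its interior. For large $T$ its length is at most $2hK/T$.
Thus both $|a_y^*|$ exceed $h$ outside a subset of $I$ of measure at most
$\lambda/4$. Equation~\eqref{eq:excess} gives $C-L\geq\eps h\lambda/2$.
\end{proof}

\section{A Sharp Asymptotic Lower Bound}\label{sec:local}

We use two facts about a Haar-random lattice $\Lambda$. First, for
measurable $g\geq0$, the expected sum of $g$ over the primitive vectors of
$\Lambda$ is $6\pi^{-2}\int_{\mathbb R^2}g$ \citep{siegel}. Second, put
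\[
 \Lambda_{n,s}=\{(n^{1/3}(k-Ns),\,n^{-1/3}N):k,N\in\mathbb Z\}.
\]
If $s$ has an absolutely continuous law on $[0,1]$, then as $n\to\infty$
the pair $(s,\Lambda_{n,s})$ converges in distribution to $(s,\Lambda)$,
with $\Lambda$ independent of $s$ \citep[Theorem~4]{marklof}.

\begin{lemma}[Basic properties of $\kappa$]\label{lem:kappa}
We have $\E F(R,\Lambda,\sigma)/R\to\kappa(\sigma)$ as $R\to\infty$. The
function $\kappa$ is even and concave, vanishes at $\pm1$, and is at least
$c_*(1-\sigma^2)$.
\end{lemma}
\begin{proof}
Restrict an arrangement to a subinterval and clip its values to that
subinterval. Every inner step of the result is an unchanged inner step of
the original. Translating the subinterval to the origin shears the lattice
and preserves its law. Thus $\E F$ is nonnegative and superadditive in $R$,
which gives the limit, possibly infinite for now. Each $F$ is an infimum of
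affine functions of $\sigma$, and reflection of $[0,R]$ changes the sign of
$\sigma$. This gives concavity and evenness. A single step at $R$ or at $0$
has zero cost for $\sigma=1$ or $\sigma=-1$, respectively.

A step of length $m$ costs at least $(1-\sigma^2)m^2/4$, wherever it is
placed. For $\theta>0$,
\[
 \sum m^2=2\theta R-\sum m(2\theta-m).
\]
The first and last steps contribute at most $2\theta^2$ to the last sum.
The vector of an inner step is a multiple $k(bq,b)$ of a primitive vector,
and
\[
 kb(2\theta-kb)=\sum_{i=1}^kb\bigl(2\theta-(2i-1)b\bigr)
 \leq\sum_{j\text{ odd}}b(2\theta-jb)_+ .
\]
Different steps use different primitive vectors. By Siegel's formula, their
expected total contribution is at most
\[
 \frac{6R}{\pi^2}\sum_{j\text{ odd}}\int_0^\infty b^2(2\theta-jb)_+\,db
 =\frac{7\zeta(3)}{\pi^2}\theta^4R .
\]
Hence $\kappa(\sigma)\geq\frac14(1-\sigma^2)(2\theta-7\zeta(3)\theta^4/\pi^2)$.
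Take $\theta^3=\pi^2/(14\zeta(3))$.
\end{proof}

\subsection{The Problem in One Window}
A sequence of inputs, one of each length, has \emph{local densities}
$\rho_0,\rho_1\in L^1[0,1]$ if, for each label and each $\xi>0$,
\begin{equation}\label{eq:density}
 T^{-1/3}A_y(s,s+\xi T^{-2/3}]\longrightarrow\xi\rho_y(s)
 \quad\text{in Lebesgue measure on }[0,1].
\end{equation}
Fix such a sequence, a pair $\phi\in\Phi$ and $R>0$. Define $E_y$ and
$\Psi$ by \eqref{eq:psi}. The \emph{windows} are the intervals
$J_s=(s,s+\omega]$, where $\omega=RT^{-2/3}$.

Order the samples by forecast, breaking ties in a fixed way. For
$J_s\subseteq[0,1]$, a \emph{local arrangement} gives the label-$y$ samples
in $J_s$ nondecreasing destinations $q_t\in\overline{J_s}$, subject to one
condition. If an \emph{inner} destination $q$, meaning neither the smallest
nor the largest, receives $j$ samples, then $N=j/w_y(q)$ must be an
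integer. These samples are then the label-$y$ part of the packet
$N\delta_q$. Put
\[
 X_y(s)=\frac1{\omega T^{1/3}}\min\sum\ell_{\sigma_y(s)}(q_t-p_t),
\]
with the minimum over local arrangements. Set $X_y(s)=0$ if
$J_s\not\subseteq[0,1]$.

\begin{lemma}[Limit of the window cost]\label{lem:window}
Suppose $|E_y|>0$ and let $s$ be uniform on $E_y$. Put $r=\rho_y(s)/w_y(s)$
and $R_s=Rr^{2/3}$. Then $X_y(s)$ converges in distribution to
\[
 w_y(s)^{2/3}\rho_y(s)^{1/3}\,F(R_s,\Lambda,\sigma_y(s))/R_s ,
\]
where $\Lambda$ is Haar-random and independent of $s$.
\end{lemma}
\begin{proof}
Let $n=Tr$. Rescale positions by $q\mapsto n^{2/3}(q-s)$, and give each
sample weight $1/(w_y(s)n^{1/3})$. Then $X_y(s)$ is $w_y(s)r^{1/3}/R_s$
times the rescaled minimum. By \eqref{eq:density}, the weighted samples
converge weakly, in probability, to Lebesgue measure on $[0,R_s]$. The
packet $N\delta_{k/N}$ corresponds to a vector $(mq,m)\in\Lambda_{n,s}$,
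where $q$ is its rescaled position and $m=n^{-1/3}N$. Its label-$y$ part
has weight $m\,w_y(k/N)/w_y(s)=(1+o(1))m$.

Equidistribution and Lusin's theorem show that
$(s,r,\sigma_y(s),\Lambda_{T,s})$ converges jointly, with an independent
Haar lattice in the limit. The same holds for
$\Lambda_{n,s}=\operatorname{diag}(r^{1/3},r^{-1/3})\Lambda_{T,s}$, by
invariance of Haar measure. By Skorokhod's theorem we may therefore assume
that these parameters and the weighted samples converge. In particular
$\Lambda_{n,s}=g_T\Lambda$, with $g_T$ tending to the identity matrix. We
must show that the rescaled minimum tends to $F$.

Take minimizing local arrangements. Their inner vectors are distinct and
bounded, so along a subsequence they are the images under $g_T$ of a fixed
finite list in $\Lambda$. Pass to a further subsequence on which the two
outer destinations and their weights converge. After merging equal
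positions and deleting empty steps, the limit is an arrangement for
$\Lambda$. Hence the lower limit is at least $F$.

Conversely, take an arrangement for $\Lambda$ and apply $g_T$ to its inner
vectors. For large $T$, their positions remain in order and strictly
between the outer positions, which we clip to the window. Give the first
destination the number of samples closest to its prescribed weight. Give
the inner destinations their exact packet counts, and give the last the
remaining samples. This is a local arrangement, and its cost converges to
the given one. The same perturbation shows that $F$ is upper
semicontinuous, so it is measurable.
\end{proof}

Let $\phi^T\in\Phi$ have slopes $\sigma^T_y$ and excess $e_y^T$. For
$p,q\in\overline{J_s}$,
\begin{equation}\label{eq:freeze}
 |e^T_y(p,q)-\ell_{\sigma_y(s)}(q-p)|\leq\omega\,\eps_y(s),\qquad
 \eps_y(s):=\frac1\omega\int_{J_s}|\sigma_y^T(\xi)-\sigma_y(s)|\,d\xi .
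\end{equation}
Moreover,
\begin{equation}\label{eq:split}
 \eps_y(s)\leq\chi_y(s)+\frac1\omega\int_{J_s\cap E_y}|\sigma_y^T-\sigma_y|,
\end{equation}
where
$\omega\chi_y(s)=2|J_s\setminus E_y|+\int_{J_s}|\sigma_y(\xi)-\sigma_y(s)|\,d\xi$.
The function $\chi_y$ does not depend on $\phi^T$. By Lebesgue
differentiation it tends to zero almost everywhere on $E_y$.

\begin{proposition}[Summing the windows]\label{prop:lower}
If $\sigma_y^T\to\sigma_y$ in measure on $E_y$ for both labels, then
\[
 \liminf_{T\to\infty}T^{-1/3}\bigl(C-V(\phi^T)\bigr)\geq\Psi(\phi).
\]
\end{proposition}
\begin{proof}
Take destinations $q_t$ attaining $C$ that preserve order within each
label. By \eqref{eq:excess}, $C-V(\phi^T)\geq\sum_te^T_{x_t}(p_t,q_t)$.
Clip the destinations of the label-$y$ samples in $J_s$ to
$\overline{J_s}$. This does not increase their excess. It gives a local
arrangement, because by monotonicity each inner destination keeps all the
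label-$y$ members of its group. Tile the line by windows and average over
the offset of the tiling. By \eqref{eq:freeze},
\[
 T^{-1/3}\bigl(C-V(\phi^T)\bigr)\geq\sum_y\int_{E_y\cap(0,1-\omega)}
 \bigl(X_y(s)-T^{-1/3}A_y(J_s)\eps_y(s)\bigr)_+\,ds .
\]
The subtracted term tends to zero in measure, by \eqref{eq:density} and
\eqref{eq:split}. Apply Lemma~\ref{lem:window} and Fatou's lemma for
convergence in distribution. Then let $R\to\infty$, using
Lemma~\ref{lem:kappa} and Fatou's lemma again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
For even $T$, put $T/2$ samples of label $y$ at the points where
$T\int_0^sw_y$ is a positive integer. For odd $T$, append the sample
$(0,0)$ to the input of length $T-1$. A uniform target, with a unit atom at
zero in the odd case, has $|a_y|\leq1$. Thus $L\leq2$. The local densities
are $\rho_y=w_y$, so Proposition~\ref{prop:lower} with $\phi^T=\phi=0$
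gives $\liminf\Delta_T/T^{1/3}\geq\kappa(0)$. The bound $41$ is the theorem
of \citet{wy}, and the rest is Lemma~\ref{lem:kappa}.
\end{proof}

\section{Convergence of the Sample Potentials}\label{sec:stability}

\begin{lemma}[Coupling]\label{lem:coupling}
The process $\G$ and, for each $T$, a sample of size $T$ from $P$ can be
defined on one probability space so that, almost surely:
\begin{enumerate}
\item[(a)] $V(\phi)=T\,P\phi+\sqrt T\,\G\phi+o(\sqrt T)$ uniformly on $\Phi$;
\item[(b)] any two selected pairs agree $P$-almost everywhere;
\item[(c)] the samples have local densities $\rho_0,\rho_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A bounded Lipschitz class on two intervals is Donsker. Hence
$\G_T=T^{-1/2}(V-TP)$ converges in law to $\G$ in the space of continuous
functions on $\Phi$. The paths of $\G$ are affine and continuous for the
$L^2(P)$ distance.

A continuous Gaussian process on a compact metric space, whose increments
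between distinct points have positive variance, almost surely has a unique
maximizer \citep[Lemma~2.6]{kp}. All members of $\Phi_P$ have the same
mean, so this applies to the image of $\Phi_P$ in $L^2(P)$. It gives (b).

At almost every $s$, the convergence in \eqref{eq:density} holds in
probability, by differentiation of measures and Chebyshev's inequality.
Enumerate the positive rationals as $\xi_j$, and put
\[
 Y_T=\sum_{y,j}2^{-j}\int_0^1\min\bigl\{1,
 |T^{-1/3}A_y(s,s+\xi_jT^{-2/3}]-\xi_j\rho_y(s)|\bigr\}\,ds .
\]
Then $\E Y_T\to0$. Apply Skorokhod's theorem to $(\G_T,Y_T)$, and draw each
sample from its conditional law given this pair. This gives (a), and it
gives (c) by monotonicity in $\xi$.
\end{proof}

Until the end of Section~\ref{sec:upper}, fix an outcome satisfying
(a)--(c) and a selected pair $\phi$. Two Lipschitz functions have equal
derivatives almost everywhere on the set where they agree. By (b),
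$\sigma_y$ is therefore determined almost everywhere on $E_y$, and
$\Gamma_P=\Psi(\phi)$ is well defined.

\begin{lemma}[Strong convergence of slopes]\label{lem:stability}
We have $\max_y|\sigma_y|=1$ almost everywhere on $E_0\cap E_1$. Change the
forecasts of the $T$th sample by a total of $o(\sqrt T)$, and let $\phi^T$
be an optimal normal pair for the resulting input. Then every limit point
of $\phi^T$ is selected, and $\sigma_y^T\to\sigma_y$ in measure on $E_y$.
\end{lemma}
\begin{proof}
The change preserves (a). For $\psi\in\Phi_P$, optimality gives
\[
 \G\phi^T\geq\G\psi+\sqrt T\,(P\psi-P\phi^T)-o(1),
\]
and $P\psi-P\phi^T\geq0$. So every limit point is selected. It is enough to
argue along a subsequence on which $\phi^T$ and the endpoints of its hole
converge. By (b) we may take $\phi$ to be the limit, which is normal.

We claim that $N=\{s\in E_0\cup E_1:\max_y|\sigma_y(s)|<1\}$ is null. Almost
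every point of $N$ lies outside $\overline H$ and has $|f|<1$ and $|f'|<2$,
by \eqref{eq:slopes} and \eqref{eq:contact}. The bound on $f'$ shows that
$f\neq\pm(1-2s)$ almost everywhere on $N$. If $|N|>0$, we can therefore
choose $\eps>0$ and a closed interval $J\subset(0,1)\setminus H$ such that
\[
 N'=\{s\in N\cap J:\max_y|\sigma_y(s)|\leq1-\eps\}
\]
has positive measure, and $f$ stays at distance at least $\eps$ from
$\{\pm1,\pm(1-2s)\}$ on $J$. By \eqref{eq:contact},
$\min_y|\sigma_y|\leq1-\eps$ almost everywhere on $J$.

Let $y(s)$ be the least label maximizing $|\sigma_y(s)|$. For bounded $h$
vanishing outside $N'$, solve
\[
 g'=\frac g{y(s)-s}+h
\]
on $J$, starting from zero at the left endpoint. Vanishing at the right
endpoint is one linear condition on $h$, so some nonzero $h$ satisfies it.
Extend this Lipschitz solution by zero, and put $\psi_y=(y-s)g$. Adding a
multiple of $\psi$ to $\phi$ leaves $S$ unchanged. Outside $N'$ it also
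leaves the slope of label $y(s)$ unchanged, since
$\psi_y'=-g+(y-s)g'$. Every slope that does change has magnitude at most
$1-\eps$. Hence $\phi\pm t\psi\in\Phi$ for small $t>0$.

Both pairs are selected, because $P$ and $\G$ are affine. By (b), $g=0$
almost everywhere on $N'$. Then $g'=0$ and $h=0$ almost everywhere on $N'$,
a contradiction. This proves the claim and the first assertion.

The slopes $\sigma_y^T$ converge weakly to $\sigma_y$ and are bounded by
one. They therefore converge in measure on $\{|\sigma_y|=1\}$. Also
$w_0\sigma_0^T+w_1\sigma_1^T=f^T+(S^T)'$ converges almost everywhere to
$f+S'$, by the explicit form of $S^T$. On $E_0\cup E_1$ the claim gives
convergence of one slope, and this identity gives convergence of the other.
\end{proof}

Applying the lemma with no change of forecasts, Proposition~\ref{prop:lower}
gives
\begin{equation}\label{eq:liminf}
 \liminf_{T\to\infty}T^{-1/3}(C-L)\geq\Gamma_P .
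\end{equation}
In particular $\Gamma_P\leq41$.

\section{A Matching Upper Bound}\label{sec:upper}

For a signed measure $\mu$, let $\|\mu\|$ be the supremum of $\int g\,d\mu$
over $1$-Lipschitz functions with $|g|\leq1$. Let $d(\nu)$ be the distance
in this norm from $\nu$ to the set of finite sums of packets. This function
is subadditive. The next lemma is proved in Appendix~\ref{app:rounding}.

\begin{lemma}[Packet rounding]\label{lem:rounding}
(a) Every target satisfies $C\leq\cost(\nu)+15d(\nu)$.
(b) If $\nu\geq0$ has mass at most $T$ and is supported on at most
$\eps T^{2/3}$ points, where $0<\eps\leq1$, then
$d(\nu)\leq O(\eps^{1/5}T^{1/3})+1$.
\end{lemma}

Fix a large $R$. Below, constants in $O(\cdot)$ are absolute, and $o(\cdot)$
refers to $T\to\infty$ with $R$ fixed.

\subsection{Rounding the Input}
Choose $\eta>0$ and sets $D_y\subseteq E_y\cap[\eta,1-\eta]$ with
$|E_y\setminus D_y|\leq1/R$, such that $\rho_y\leq1/\eta$ and
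$|\sigma_y|\notin(1-\eta,1)$ on $D_y$. By Lemma~\ref{lem:stability}, we may
assume $\max_y|\sigma_y|=1$ everywhere on $D_0\cap D_1$. Let $\delta_T\to0$.
When $J_s\subseteq[0,1]$, call $(s,y)$
\begin{itemize}
\item \emph{regular} if $s\in D_y$, $A_y(J_s)\leq2RT^{1/3}/\eta$ and
      $\chi_y(s)\leq\delta_T$;
\item \emph{light} if $s\notin E_y$ and $A_y(J_s)\leq\delta_TT^{1/3}$.
\end{itemize}
All other pairs whose window meets $[0,1]$ are \emph{exceptional}. If
$\delta_T$ decreases slowly enough, \eqref{eq:density} shows that the
exceptional $s$ have measure at most $1/R+o(1)$ for each label.

On regular pairs $X_y\leq4R/\eta$. Lemma~\ref{lem:window} and the
definition of $\kappa$ thus give
$\sum_y\int_{\rm regular}X_y\,ds\leq\Gamma_P+o(1)$. By averaging over
offsets, some tiling by windows satisfies
\begin{equation}\label{eq:tiling}
 \omega\sum_{\rm regular}X_y(s)
 +\sqrt R\,\omega\,\#\{\text{exceptional pairs}\}
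 \leq\Gamma_P+2R^{-1/2}+o(1).
\end{equation}
It has $O(R^{-3/2}T^{2/3})$ exceptional pairs.

Use this tiling to define new forecasts $\tilde p$. For a regular pair, use
a minimizing local arrangement, with a single destination if
$|\sigma_y(s)|=1$. For a light pair, send all its samples to one end of the
window. For an exceptional pair, round each forecast down to a multiple of
$R^{-1/4}T^{-2/3}$.

Let $\tilde C,\tilde L$ be the distances for the new input, and let
$\phi^T$ be an optimal normal pair for it. The total change is at most
$RT^{1/3}$, so Lemma~\ref{lem:stability} and \eqref{eq:split} give
\begin{equation}\label{eq:errors}
 \omega\sum_{\rm regular}\eps_y(s)=o(1).
\end{equation}
We have $C\leq\tilde C+\sum_t|\tilde p_t-p_t|$ and
$L\geq\sum_t\phi^T_{x_t}(p_t)$, while
$\tilde L=\sum_t\phi^T_{x_t}(\tilde p_t)$. Therefore
\[
 C-L\leq\tilde C-\tilde L+\sum_te^T_{x_t}(p_t,\tilde p_t).
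\]
Light pairs contribute $O(\delta_TT^{1/3})$ to this sum, and exceptional
pairs at most $2R^{-1/4}T^{1/3}$. For regular pairs use \eqref{eq:freeze},
\eqref{eq:tiling} and \eqref{eq:errors}. We obtain
\begin{equation}\label{eq:reduction}
 C-L\leq\tilde C-\tilde L+\bigl(\Gamma_P+O(R^{-1/4})+o(1)\bigr)T^{1/3}.
\end{equation}

\subsection{The New Input Has a Small Gap}
The inner destinations of a regular pair have denominators at most
$4RT^{1/3}/\eta^2$. They are therefore separated by a fixed multiple of
$T^{-2/3}$, depending on $R$ and $\eta$, and their number per window is
bounded. By \eqref{eq:errors}, there are $\delta'_T\to0$ such that all but
$o(T^{2/3})$ regular pairs have $\eps_y(s)\leq\delta_T'$.

Put $h=\omega\delta_T'/\eta=o(T^{-2/3})$. In the regular pairs with
$\eps_y(s)\leq\delta_T'$, call a sample \emph{anchored} if it was sent to an
inner destination farther than $h$ from both ends of the window. This
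excludes at most four destinations per such pair. Each exceptional pair
uses at most $R^{5/4}+2$ values. Hence, for large $T$, the unanchored
samples occupy $m=O(R^{-1/4}T^{2/3})$ forecast values. The anchored samples
are the single-label parts of certain packets. Let $\pi$ be the sum of
those packets.

Take an optimal target $\nu$ and an optimal plan for the new input. Moves
have zero excess, so label-$y$ mass crosses only intervals on which
$|\sigma_y^T|=1$ almost everywhere. A window with anchored label-$y$
samples has $|\sigma_y(s)|\leq1-\eta$. Its intersection with
$\{|\sigma_y^T|=1\}$ thus has measure at most $h$. Anchored mass therefore
moves by at most $h$ and stays in its window.

Let $\mu_y\leq w_y\nu$ be the destination measure of the anchored label-$y$
mass. No window has anchored samples of both labels, so
\[
 \nu':=\mu_0/w_0+\mu_1/w_1\leq\nu .
\]
For each test function $g$, the quotient $g/w_y$ is
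$O(\eta^{-2})$-Lipschitz on these windows. Hence
$d(\nu')\leq\|\nu'-\pi\|=O(\eta^{-2}Th)=o(T^{1/3})$.

Put $\nu''=\nu-\nu'$. Since $w_y\nu''\leq w_y\nu-\mu_y$, the plan has a part
that supplies exactly $w_y\nu''$, for each label, from unanchored samples.
Disintegrate this part over its destinations. Its at most $2m$ source
masses and its cost are integrals of bounded functions against $\nu''$. By
Carath\'eodory's theorem, a nonnegative measure $\nu'''$ on at most $2m+2$
points has the same integrals. Thus $\nu'+\nu'''$ is also an optimal
target. Lemma~\ref{lem:rounding} gives
\[
 \tilde C-\tilde L\leq15\bigl(d(\nu')+d(\nu''')\bigr)
 \leq\bigl(O(R^{-1/20})+o(1)\bigr)T^{1/3}.
\]
Insert this in \eqref{eq:reduction}, let $T\to\infty$, and then let
$R\to\infty$. With \eqref{eq:liminf}, we get $T^{-1/3}(C-L)\to\Gamma_P$
almost surely under the coupling. This proves Theorem~\ref{thm:limit}.

\section{Positivity of the Limit}\label{sec:positive}

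\subsection{Calibrated Forecasters}
\begin{proof}[Proof of Theorem~\ref{thm:calibrated}]
Here $P\phi=-\int S\,d\mu$, so $\Phi_P$ consists of the pairs with $S=0$ on
$\supp\mu$. Also $E_0$ and $E_1$ agree, up to null sets, with a set $E$ of
positive measure. On $\Phi_P$ we may write $\G\phi=\int f\,d\mathcal W$,
where $\mathcal W$ is Gaussian white noise of intensity $s(1-s)\,d\mu(s)$.

We first show that $\Gamma_P=0$ exactly when a trivial pair is selected.
One direction follows from $\kappa(\pm1)=0$. For the other, take a selected
normal pair, which exists by Lemma~\ref{lem:stability}. Its hole is
$\mu$-null. If $\Gamma_P=0$, Theorem~\ref{thm:constant} gives
$|\sigma_0|=|\sigma_1|=1$ almost everywhere on $E$. Outside the hole, the
slopes $\pm(1,-1)$ require both $f=\pm(1-2s)$ and $f'=\pm2$. This happens
only on a null set. So $f=\pm1$ somewhere in $(0,1)\setminus H$, and then
throughout that set by \eqref{eq:harnack}. By \eqref{eq:contact} and the
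normalization, the pair agrees $P$-almost everywhere with $\phi^\pm$.

For rational $\eps\in(0,1]$, put $u_\eps=1/\max\{s,\eps\}$ and
$Z_\eps=\int u_\eps\,d\mathcal W$. The function $su_\eps$ is nondecreasing,
$(1-s)u_\eps$ is nonincreasing, and both are Lipschitz. Hence the pairs
$\pm(y-s)(1-tu_\eps)$ lie in $\Phi_P$ for small $t>0$. If a trivial pair is
selected, the $Z_\eps$ must therefore be all nonnegative or all
nonpositive. For small $\eps$, the Gaussian vector $(Z_1,Z_\eps)$ is
nondegenerate. This proves $\Pr(\Gamma_P>0)>0$.

Suppose the integral in the theorem diverges. By reflection, assume that it
diverges at zero. As $\eps\to0$ we have $\operatorname{Var}Z_\eps\to\infty$,
while $0\leq\operatorname{Cov}(Z_\eps,Z_\delta)\leq1/\delta$ for fixed
$\delta$. For every $k$, we can thus choose $k$ of these variables with
arbitrarily small correlations. Hence $\Pr(\Gamma_P=0)\leq2^{1-k}$ for all
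$k$.

Suppose finally that the integral converges. Then
$M(s)=\int_{(0,s]}d\mathcal W(q)/(q(1-q))$ is a time-changed Brownian
motion of finite total variance, so it is almost surely bounded on $(0,1)$.
Fix $s_0\in(0,1)\cap\supp\mu$. For $\phi\in\Phi_P$, put $z=1-f(s_0)$ and
\[
 g(s)=\begin{cases}(1-s)(s+\phi_0(s)),&s\leq s_0,\\
 s(1-s-\phi_1(s)),&s\geq s_0.\end{cases}
\]
This continuous function vanishes at $0$ and $1$, and it equals
$s(1-s)(1-f)$ on $\supp\mu$. The monotonicity used for \eqref{eq:harnack}
shows that its total variation is at most $2z$. It also shows that
$\int g\,d\mu\geq cz$, with $c>0$ independent of $\phi$. Therefore
\[
 \G\phi^+-\G\phi=\int g\,dM=-\int M\,dg\geq-2z\sup|M| .
\]
Almost surely this holds on a countable dense subset of $\Phi_P$, which
suffices by continuity. Adding the drift $k\,s(1-s)\,d\mu$ to $\mathcal W$
increases each difference by at least $kcz$. For large $k$, the pair
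$\phi^+$ is then selected with positive probability. By the Cameron--Martin
theorem, the laws with and without drift are equivalent. Hence
$\Pr(\Gamma_P=0)>0$.
\end{proof}

\subsection{An Example with a Constant Limit}
Let $p$ be uniform on $[0,1]$, and let $x$ be an independent fair bit.
Consider the population target with density $1/(2\max\{s,1-s\})$ and an
atom of mass $1-\ln2$ at $1/2$. Its flows satisfy $a_0=0<a_1$ on $(0,1/2)$
and $a_0<0=a_1$ on $(1/2,1)$. By the population version of
\eqref{eq:excess}, a pair attains its cost exactly when $S=0$, $\sigma_1=1$
on the left half, and $\sigma_0=-1$ on the right half. Equation
\eqref{eq:contact} then forces $f(1/2)=0$, which determines the pair. On
the left half
\[
 f=1-\frac1{2(1-s)},\qquad \sigma_0=1-\frac1{2(1-s)^2}\in[-1,1/2],
\]
and the right half is symmetric. This pair is feasible, so it is the only
member of $\Phi_P$. Theorems~\ref{thm:constant} and~\ref{thm:limit} give,
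in probability,
\[
 \frac{C-L}{T^{1/3}}\longrightarrow
 2^{2/3}\int_{1/2}^1\kappa\Bigl(1-\frac1{2t^2}\Bigr)t^{2/3}\,dt>0.17 .
\]

\section{Discussion and Limitations}

The exponent $1/3$ in the comparison of \citet{wy} cannot be lowered by
assuming independent samples, smooth densities, or perfect calibration. For
a fixed law, the gap is $o(T^{1/3})$ in probability exactly when, almost
surely, the selected slopes satisfy $|\sigma_y|=1$ almost everywhere on
$E_y$ for both labels. In all other cases, $L/T$ underestimates $C/T$ by
order $T^{-2/3}$ in expectation. This is smaller than the usual $T^{-1/2}$
sampling error. It matters when $L$ is used to certify the distance of the
observed sequence.

We have no closed form for $\kappa$ and no rate of convergence. The law $P$
is fixed as $T$ grows, whereas Theorem~\ref{thm:spread} is uniform over
inputs but keeps the forecasts away from $0$ and $1$. The best worst-case
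constant lies between $c_*$ and $41$, and we do not know whether it equals
$\kappa(0)$.

\appendix
\section{Proof of the Packet Rounding Lemma}\label{app:rounding}

\paragraph{Part (a).}
Let $\pi$ be a sum of packets, and put $D=\|\nu-\pi\|$. Each label count
$\int w_y\,d\pi$ is an integer within $D$ of $n_y$. Correct a deficit by
adding unit packets $\delta_y$. Correct a surplus by deleting label-$y$
samples from packets. One deletion replaces $N\delta_{k/N}$ by
$(N-1)\delta_{(k-y)/(N-1)}$, or by zero if $N=1$. Since
\[
 (N-1)\Bigl|\frac kN-\frac{k-y}{N-1}\Bigr|=\Bigl|y-\frac kN\Bigr|\leq1,
\]
each correction changes $\pi$ by at most $2$ in norm. We obtain a target
$\pi'$ that is a sum of packets and has $\|\nu-\pi'\|\leq5D$. If $g$ is
$1$-Lipschitz with $g(1/2)=0$, then $\frac23w_yg$ is a test function for
the norm. Hence $W_1(w_y\nu,w_y\pi')\leq15D/2$ for each label. The triangle
inequality gives $C\leq\cost(\nu)+15D$.

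\paragraph{Part (b).}
Divide $[0,1]$ into $n$ equal closed cells, and let $b(J)$ be the least
denominator of a fraction in the cell $J$. We claim that any $k$ cells
satisfy
\begin{equation}\label{eq:denominators}
 \sum b(J)\leq7n\sqrt k .
\end{equation}
For $k=n$, a bound of this order is due to \citet{km}.

A cell with $b(J)>Q$ lies between consecutive Farey fractions of order $Q$.
Their denominators $u\leq v$ satisfy $v>Q/2$ and $uv<n$. So $u<2n/Q$, and
the gap has length less than $2/(uQ)$. At most $2u$ gaps have an endpoint
of denominator $u$. These gaps therefore have total length at most
$8n/Q^2$ and contain at most $8n^2/Q^2$ cells. The $i$th largest value of
$b(J)$ is thus at most $1+n\sqrt{8/i}$. Summing over $i\leq k$ proves
\eqref{eq:denominators}.

Put $m=\eps T^{2/3}$, and let $n_*$ be the least power of two that is at
least $\eps^{-1/5}T^{2/3}$. Assign each atom of $\nu$ to a dyadic cell of
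length $1/n_*$ containing it. In each occupied cell $J$, move all the mass
to a fraction of denominator $b(J)$. Extract as many packets of size $b(J)$
as possible, and pass the remainder, which is less than $b(J)$, to the
parent cell. Repeat up to the root, where a remainder less than one is
discarded. At the level with $n$ cells, at most $\min\{m,n\}\leq\sqrt{mn}$
are occupied, and each remainder moves by at most $2/n$. By
\eqref{eq:denominators},
\[
 d(\nu)\leq\frac T{n_*}+14\sum_{n\leq n_*\text{ dyadic}}(mn)^{1/4}+1
 =O(\eps^{1/5}T^{1/3})+1 .
\]

\end{document}
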